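# The special functions needed for perfect spike detection in affine neuron models

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that inspects the membrane potential only at checkpoints can miss spikes. For a two-dimensional integrate-and-fire neuron, Krishnan et al. (2017) removed this defect with a few explicit inequalities, obtained by moving the threshold backwards in time. They left the existence of such lossless tests in higher dimensions to a case-by-case analysis.

The present work settles the question in exact real arithmetic, for bounded time steps. It covers every affine neuron whose dynamics matrix is invertible, whose $N$ state variables are observable from the voltage, and whose equilibrium is not on the threshold. A test may use arithmetic, comparisons, roots of polynomials, and solutions of linear differential equations with polynomial coefficients, such as exp and log. If the trajectories of the neuron lie on algebraic surfaces, these operations suffice in any dimension. Otherwise further analytic functions are needed, and the least number of variables they must be allowed is exactly $N-2$. The lower bound holds for the bare yes-or-no question, and for programs with loops.

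As a consequence, the real exponential field does not eliminate quantifiers in any language of bounded arity.

**Keywords:** spike detection, state-space analysis, envelope, superposition of functions, quantifier elimination

## 1 Introduction

Between input events, many integrate-and-fire neurons obey an affine differential equation that can be integrated exactly. Simulation schemes use this to advance a neuron from one checkpoint to the next (Morrison et al., 2007; Hanuschkin et al., 2010). The potential can, however, rise above threshold and fall back between two checkpoints. Iterative methods can search for such excursions (D'Haene et al., 2009). With commensurable time constants the search reduces to polynomial root finding (Brette, 2007).

Krishnan et al. (2017) observed that one can ask whether a spike occurs without asking when. The states that spike within a time step form a region bounded by two hyperplanes and a curved *envelope*. An implicit equation for the envelope gives a *lossless test*: a finite system of inequalities, derived once for each model. They found this equation for the leaky neuron with one exponential current, but had no general procedure. This leaves two questions. Which neurons have a lossless test in closed form? For the others, would a few more special functions, such as the Lambert $W$ function, be enough?

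In this work we answer both, for exact real arithmetic and under the three nondegeneracy assumptions of Section 2.2. The answer depends on the dimension $N$ and on an integer $r$ read off from the spectrum and Jordan form of the dynamics. If $r\le2$, elementary functions and polynomial roots suffice. If $r\ge3$, analytic functions of $N-2$ variables suffice, and those of fewer variables do not. For example, one four-dimensional neuron with small integer parameters has no lossless test built from polynomial roots and analytic functions of one variable, however these are chosen.

Two lines of earlier work are close to this result.

The first concerns formulas that output a given function. It includes topological Galois theory (Khovanskii, 2014) and the study of superpositions that grew out of Hilbert's thirteenth problem (Ostrowski, 1920; Vitushkin, 2004; Stepanova, 2019). Krasikov and Sadykov (2012) estimate the superposition complexity of classical discriminants. Jaoui and Kirby (2025) apply Ax's theorem, which is also our main tool, to Lambert's and Kepler's equations. The absence of a formula for a root does not exclude a test, because a test needs only an implicit equation. Section 3.1 shows that the difference is real.

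The second concerns the elimination of quantifiers, here of "there is a time $t$". Elimination fails for expressions built from the exponential function (van den Dries, 1984), even with division (Gabrielov, 2007). It succeeds once the logarithm and all restricted analytic functions, in any number of variables, are added (van den Dries et al., 1994). We show that this number of variables cannot be bounded.

Section 2 states the classification and proves it. Section 3 applies it to concrete neurons. Two lemmas from algebraic geometry are proved in the appendices.

## 2 A state-space analysis of lossless tests

### 2.1 Idea: studying all copies of the envelope instead of one

A lossless test must at some point evaluate the sign of a function that vanishes on the envelope. It is hard to exclude such a function directly, because its ingredients may be tailored to the envelope.

The envelope belongs to a continuous family of copies, obtained from transformations that commute with the dynamics, such as rescalings of its modes. Polynomials cannot distinguish it from a general copy. We show that this remains true after each operation of a program.

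A function of at most $N-3$ computed quantities is constant along manifolds of dimension at least three. If it singled out the envelope, some previously available quantity would label the copies along these manifolds. No such label exists when $r\ge3$.

The lower bound thus takes four steps:

I. Represent the envelope and its copies as the leaves of one foliation.

II. Show that the leaves cannot be labelled over any general manifold of states of dimension at least three.

III. Deduce that no nonzero formula of the allowed kind vanishes on the envelope.

IV. Pass from formulas to programs.

### 2.2 Mathematical preliminaries

**The neuron.** The state $s\in\mathbb R^N$ obeys $\dot s=As+q$, and the membrane potential is $k^\top s$. We assume throughout:

1. $A$ is invertible. We place the origin at the equilibrium, so that $V(t)=k^\top e^{tA}s$.
2. The threshold $\theta$, measured from the equilibrium potential, is not zero. For a leaky neuron this excludes only an external current exactly at rheobase.
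3. The rows $k^\top,k^\top A,\dots,k^\top A^{N-1}$ are independent (observability). Otherwise some directions never affect $V$ and can be factored out.

The *spike region* for a step $h$ is
$$\{s:\ k^\top e^{tA}s\ge\theta\ \text{ for some } t\in[0,h]\}.$$

Let $G\subset GL_N(\mathbb C)$ be the Zariski closure of the propagators $e^{tA}$. It is a connected commutative algebraic group whose elements commute with $A$. Its dimension, which we call the *rank* of the neuron, is
$$r=\rho+\epsilon\le N .$$
Here $\rho$ is the dimension of the $\mathbb Q$-span of the eigenvalues of $A$, and $\epsilon$ is $0$ if $A$ is diagonalizable over $\mathbb C$ and $1$ otherwise. A general trajectory has a Zariski closure of dimension $r$. So $r\le2$ means that the trajectories lie on algebraic curves or surfaces.

**The tests.** A *program of width $w$* is a finite list of instructions acting on real registers. It may use real constants and exact arithmetic, branch on the sign of a register, and loop. It may call finitely many functions of the following kinds:

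- (a) the $j$-th real root of a polynomial with nonzero leading coefficient and no multiple roots, as a function of the coefficients;
- (b) a solution of a linear ordinary differential equation with polynomial coefficients, on an open interval free of singular points;
- (c) any real analytic function on an open subset of $\mathbb R^m$, with $m\le w$.

Kind (b) includes exp, log, sin, cos, arctan, the error function and the Bessel functions. A run that applies an operation outside its domain counts as not halting.

Fix $h_0>0$. A *lossless test* is a program that halts on every input $(s,h)$ with $0<h\le h_0$ and reports correctly whether $s$ is in the spike region. The program may depend on $A,k,\theta,h_0$ in any way.

> **Theorem 1.** Under assumptions 1–3, the least width of a lossless test is
> $$0\quad\text{if } r\le2,\qquad\qquad N-2\quad\text{if } r\ge3 .$$
> It is attained by a program without loops.
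>
> Moreover, let $r\ge3$ and fix any sufficiently small $h>0$. Every program of width at most $N-3$ that halts on all subthreshold states gives the wrong answer on a nonempty open set of them.

**Two classical results.** The lower bound uses the following theorems.

*Ax's theorem* (Ax, 1971). Let $x_1,\dots,x_n$ be holomorphic functions on a connected complex manifold, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})$ over $\mathbb C$ is at least $n$ plus the generic rank of $dx_1,\dots,dx_n$.

*Uniqueness of Picard–Vessiot extensions* (van der Put and Singer, 2003, §1.3 and Appendix D). Let $\mathcal K$ be a field with finitely many commuting derivations $\delta$ and field of constants $\mathbb C$. Suppose two extensions have no new constants and are each generated by the entries of an invertible solution of the same system $\delta Z=\Theta_\delta Z$ over $\mathcal K$. Then they are isomorphic over $\mathcal K$.

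### 2.3 Derivation of the lower bound

In this section $r\ge3$, and hence $N\ge3$. States and times are complex until step IV.

#### 2.3.1 The envelope and its copies

The states whose trajectories are tangent to the threshold at time zero form the affine space
$$\Lambda=\{y:\ k^\top y=\theta,\ k^\top Ay=0\},$$
of dimension $N-2$. The envelope consists of the states $e^{-tA}y$ with $y\in\Lambda$. We replace the propagator by an arbitrary element of $G$ and set
$$\mathcal Y=\{(s,g)\in\mathbb C^N\times G:\ gs\in\Lambda\},$$
$$X_s=\{g\in G:\ k^\top gs=\theta\},\qquad Y_s=\{g\in X_s:\ k^\top Ags=0\}.$$
Thus $Y_s$ is the fibre of $\mathcal Y$ over $s$. We write $\mathcal Y_S$ for the part of $\mathcal Y$ over a set $S$. The following lemmas are proved in Appendices A and B.

**Lemma 2.** There is a nonempty $G$-invariant Zariski open set $\Omega\subset\mathbb C^N$ such that, for $s\in\Omega$:

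- (i) $X_s$ and $Y_s$ are nonempty, irreducible, and cut out transversally by their equations;
- (ii) $X_s\subset X_{s'}$ only if $s'=s$;
- (iii) $k^\top gv=0$ for all $g\in Y_s$ only if $v\in\mathbb C\,As$.

**Lemma 3.** If $\bar S\subset\Omega$ is an irreducible subvariety of dimension at least two, then the projection $\mathcal Y_{\bar S}\to G$ is dominant.

By Lemma 2(i), the map $\mathcal Y_\Omega\to\Omega$ is a submersion with irreducible fibres of dimension $r-2$.

The coordinates $(y,g)$, with $y=gs$, identify $\mathcal Y$ with $\Lambda\times G$. Let $D$ be the vector field on $G$ that generates $g\mapsto e^{tA}g$. Let $\Delta$ consist of $D$ and the $N-2$ coordinate fields of $\Lambda$.

These commuting fields define a foliation with leaves $\Lambda\times\gamma e^{\mathbb CA}$, where $\gamma\in G$. Locally the leaves are the fibres of
$$c=\log g \bmod \mathbb CA,$$
which takes values in a space of dimension $r-1$. The leaf with $\gamma=1$ projects onto the envelope. The other leaves project onto its copies.

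Let $\mathcal Y^\circ$ be the dense open set where $s\in\Omega$ and $k^\top A^2gs\ne0$. Differentiating $s=g^{-1}y$ shows that, at a point of $\mathcal Y^\circ$, projection to the state space gives an isomorphism
$$\ker dc\ \xrightarrow{\ \sim\ }\ \{v:\ k^\top gv=0\}.\tag{1}$$
Indeed, the fields of $\Lambda$ give the vectors with $k^\top gv=k^\top Agv=0$. The field $D$ gives $-As$, which satisfies only the first of these equations.

#### 2.3.2 The copies cannot be labelled

**Proposition 4.** Let $S\subset\Omega$ be a complex submanifold of dimension at least three, not necessarily algebraic. Let $U\subset\mathcal Y_S\cap\mathcal Y^\circ$ be open and connected. Let $\Psi(s,g)$ be a quotient of polynomials in the entries of $g$, with coefficients holomorphic on $S$ and a denominator without zeros in $U$. If $d\Psi$ vanishes on every tangent vector of $U$ that lies in $\ker dc$, then $\Psi$ is constant on $U$.

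*Proof.* Since $\dim S\ge3$, the planes in $T_sS$ that do not contain $As$ span $T_sS$. It therefore suffices to prove the statement when $S$ is a surface with $As\notin T_sS$ everywhere. In that case $\dim U=r$. By the identity theorem we may shrink $U$ freely.

*A transverse pair.* By (1), the kernel of $dc$ on $U$ is isomorphic to
$$\{v\in T_sS:\ k^\top gv=0\}.\tag{2}$$
By Lemma 2(iii), this is a line for general $g\in Y_s$, and the line varies with $g$. After shrinking $U$, the map $c$ is a submersion with connected fibres, so $\Psi=\phi\circ c$ for a holomorphic $\phi$. Also by (1), $c$ embeds each $Y_s\cap U$ as a hypersurface $\Sigma_s$ in $\mathbb C^{r-1}$.

Two of these hypersurfaces meet transversally somewhere. Otherwise their tangent spaces would define an integrable hyperplane field, with a local first integral $\psi$ such that $d\psi\ne0$. Then $\psi\circ c$ would locally be a function of $s$ alone. The line (2) would be the kernel of its differential and would not vary with $g$.

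Near such a transverse pair, consider
$$P=\{(s,g;s',g')\in U\times U:\ c(g)=c(g')\}.$$
By transversality the map $P\to S\times S$ is a submersion, with fibres $\Sigma_s\cap\Sigma_{s'}$ of dimension $r-3$. We may therefore take
$$P=B\times B'\times W,$$
with coordinates $(s,s',z)$, where $B,B'$ are balls in $S$ and $W$ is a ball in $\mathbb C^{r-3}$. If $r=3$, then $W$ is a point. On $P$ we have
$$g'=e^{tA}g,\qquad \Psi(s,g)=\Psi(s',g'),\tag{3}$$
for a holomorphic time lag $t=t(s,s',z)$.

*The lag is not of the form $\alpha(s')-\beta(s)$.* Suppose that it is. Put
$$\tilde s=e^{\beta(s)A}s,\qquad \tilde s'=e^{\alpha(s')A}s',\qquad \tilde g=e^{-\beta(s)A}g=e^{-\alpha(s')A}g'.$$
Then $\tilde s,\tilde s'\in\Omega$ and $\tilde g\in Y_{\tilde s}\cap Y_{\tilde s'}$.

The map $s\mapsto\tilde s$ is an immersion because $As\notin T_sS$. The Zariski closure $\bar S$ of its image in $\Omega$ is thus irreducible, of dimension $n\ge2$. The variety $\mathcal Y_{\bar S}$ is irreducible of dimension $n+r-2$. The points $(\tilde s,\tilde g)$ are Zariski dense in it, because over each $\tilde s$ they fill an open piece of $Y_{\tilde s}$.

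By Lemma 3, one of these points is a smooth point at which $\mathrm{pr}:\mathcal Y_{\bar S}\to G$ is a submersion. Fix the value $s'$ of a point of $P$ that maps to it. At this point, $\mathrm{pr}^{-1}(Y_{\tilde s'})$ has dimension $n+r-4$.

But $\mathrm{pr}^{-1}(Y_{\tilde s'})$ contains the image of $B\times\{s'\}\times W$. The Zariski closure of that image is irreducible and passes through the chosen point. Its fibres over a Zariski dense subset of $\bar S$ have dimension at least $r-3$. So its dimension is at least $n+r-3$, a contradiction.

*Many independent lags.* Assume now that $\Psi$ is not constant. It cannot be constant on every $Y_s\cap U$, since transversality would then force $d\phi=0$. So $\Psi(s,\cdot)$ is a nonconstant rational function on $Y_s$ for all $s$ in a dense open set $B_0\subset B$.

Let $\mu_1,\dots,\mu_\rho$ be eigenvalues that form a basis of the $\mathbb Q$-span of the spectrum. We claim that for every $l$ there are $s_1,\dots,s_l\in B_0$ such that the functions
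$$t_i=t(s_i,s',z_i)\qquad\text{on } B'\times W^l$$
are linearly independent, modulo constants, over the countable field $\mathbb Q(\mu_1,\dots,\mu_\rho)$.

If $t$ depends on $z$, general $s_i$ will do, because only $t_i$ depends on $z_i$. If it does not, then $d_{s'}t$ depends on $s$, by the preceding part. The functions $t(s,\cdot)$ with $s\in B_0$ then represent uncountably many classes modulo constants. We choose each $t_i$ outside the countable span of the earlier classes.

*Counting transcendence degrees.* Let $g_i$ and $g_i'$ be the values of $g$ and $g'$ at $(s_i,s',z_i)$. Let $F$ be the field of functions on $B'\times W^l$ generated over $\mathbb C$ by:

- the coordinates of $s'$ and the coefficients of $\Psi$ at $s'$, say $m$ functions in all;
- the entries of all $g_i$ and $g_i'$.

The number $m$ does not depend on $l$.

Each $g_i'$ lies in $Y_{s'}$, so it adds at most $r-2$ to the transcendence degree. Each $g_i$ lies in the fixed irreducible variety $Y_{s_i}$. By (3), the value at $g_i$ of a nonconstant rational function on that variety is already in the field. So $g_i$ adds at most $r-3$, and
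$$\operatorname{trdeg}F\le m+l(2r-5).\tag{4}$$

For a lower bound, note that $F$ contains the entries of $e^{t_iA}=g_i'g_i^{-1}$. Hence it contains every $e^{\mu_jt_i}$, and it contains $t_i$ if $\epsilon=1$. The $\rho l$ functions $\mu_jt_i$ are linearly independent over $\mathbb Q$ modulo constants, so Ax's theorem applies to them.

The differentials of $s'$ and the $g_i$ have the full rank $d=2+l(r-3)$. Adjoining a function that raises the rank of the differentials also raises the transcendence degree. Therefore
$$\operatorname{trdeg}F(t_1,\dots,t_l)\ge\rho l+d .$$
Removing the $t_i$ costs at most $(1-\epsilon)l$, which gives
$$\operatorname{trdeg}F\ge(r-1)l+d=2+l(2r-4).$$
This contradicts (4) for $l\ge m$. ∎

#### 2.3.3 No implicit equation of small width

Fix $y_*\in\Lambda$ and $t_*\in\mathbb C$. Let $\mathcal O$ be the ring of holomorphic germs at $s_*=e^{-t_*A}y_*$. A *tower* is a finite chain of subrings of $\mathcal O$ that starts with $\mathbb C[s]$. Each ring $R'$ arises from its predecessor $R$ by adjoining one of the following:

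- (a) all germs algebraic over $R$;
- (b) the entries of a matrix $Z$, invertible over $\mathcal O$, such that $\partial Z/\partial s_j=\Theta_jZ$ for matrices $\Theta_j$ over $R$;
- (c) all germs $\varphi(u_1,\dots,u_m)$ with $\varphi$ holomorphic, for fixed $u_1,\dots,u_m\in R$ and $m\le N-3$.

Every ring in a tower is closed under partial derivatives.

> **Theorem 5.** Under assumptions 1–3 and with $r\ge3$, no nonzero element of a tower vanishes at $e^{-tA}y$ for all $(y,t)\in\Lambda\times\mathbb C$ near $(y_*,t_*)$.

*Proof.* We prove a stronger statement on $\mathcal Y$, at the point $(s_*,e^{t_*A})$. Let $\mathcal E$ be the germ of the leaf $\Lambda\times e^{\mathbb CA}$ there. Pulling back germs from the state space is injective, because $\mathcal Y\to\mathbb C^N$ is dominant.

Let $\hat R$ be the ring of germs on $\mathcal Y$ generated by $R$ and the regular functions on $G$. It is closed under $\Delta$. Call $R$ *blind* if no nonzero element of $\hat R$ vanishes on $\mathcal E$. We show that every ring in a tower is blind.

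The ring $\mathbb C[s]$ is blind, since $\mathcal E$ is Zariski dense in $\Lambda\times G$.

Suppose that $R$ is blind, and let $\mathcal K$ be the fraction field of $\hat R$. Restriction embeds $\mathcal K$ in the field $\mathcal M$ of meromorphic germs on $\mathcal E$. This embedding commutes with $\Delta$, and the $\Delta$-constants of $\mathcal M$ are $\mathbb C$.

*Step (a).* A nonzero $\Phi\in\hat R'$ satisfies a polynomial equation over $\hat R$ with nonzero constant term. If $\Phi$ vanished on $\mathcal E$, so would that term.

*Step (b).* Apply Proposition 4 with $S$ an open subset of $\Omega$. It shows that the $\Delta$-constants of $\mathcal K(Z)$ are $\mathbb C$. The same holds for $\mathcal K(Z|_{\mathcal E})\subset\mathcal M$.

By the chain rule, $Z$ and $Z|_{\mathcal E}$ solve the same linear system over $\mathcal K$ for the derivations $\Delta$. By Picard–Vessiot uniqueness, the two fields have the same transcendence degree over $\mathcal K$. Restriction $\mathcal K[Z]\to\mathcal K[Z|_{\mathcal E}]$ is thus a surjection between finitely generated domains of the same dimension. It is therefore injective.

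*Step (c).* Let $\kappa\le N-3$ be the generic rank of $du$, and number the $u_i$ so that $du_1,\dots,du_\kappa$ are generically independent. Near a general state, the fibres $S$ of $u$ are manifolds of dimension at least three.

By Lemma 2(iii), $T_sS$ is not contained in the hyperplane (1) for general $g\in Y_s$. Hence the matrix $(\delta u_i)$, with $\delta\in\Delta$ and $i\le\kappa$, has generic rank $\kappa$. Its minors lie in $\hat R$. Since $R$ is blind,
$$(u_1,\dots,u_\kappa):\mathcal E\to\mathbb C^\kappa\ \text{ is a submersion at general points.}\tag{5}$$

Let $\mathcal D$ be the space of $\mathcal K$-linear combinations of $\Delta$ that annihilate $u$. At general points it spans $\ker dc\cap\ker du$. Let $\mathcal C\subset\mathcal K$ be its field of constants. By Proposition 4, each $\Psi\in\mathcal C$ is locally constant on the manifolds $\mathcal Y_S$ near a general point. In other words,
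$$d\Psi\wedge du_1\wedge\dots\wedge du_\kappa=0.\tag{6}$$
The adjoined germs $\varphi(u)$ also satisfy (6). So does every element of the ring $L$ that they generate over $\mathcal C$.

The field $\mathcal K$ and the $\mathcal D$-constants of $\mathcal M$ are linearly disjoint over $\mathcal C$. To recall the standard argument, take a shortest $\mathcal K$-linear relation among $\mathcal C$-independent constants, with one coefficient equal to $1$. Applying $\mathcal D$ gives shorter relations. All coefficients therefore lie in $\mathcal C$, which is a contradiction.

Now let $\Phi\in\hat R'$ vanish on $\mathcal E$. Write $\Phi=\sum_ja_j\ell_j$, with $\ell_j\in L$ and with $a_j\in\mathcal K$ linearly independent over $\mathcal C$. The restrictions $\ell_j|_{\mathcal E}$ are $\mathcal D$-constants, so they all vanish by linear disjointness.

Near a general point of $\mathcal E$, equation (6) makes $\ell_j$ a holomorphic function of $u_1,\dots,u_\kappa$. By (5) this function vanishes on an open set. Hence every $\ell_j$ is zero, and $\Phi=0$. ∎

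#### 2.3.4 From formulas to programs

We return to real states. By observability there is a real $y\in\Lambda$ with $k^\top A^2y<0$. For all sufficiently small $h$ we have $k^\top e^{tA}y<\theta$ whenever $0<|t|\le h$.

Fix such an $h$. The state $e^{-hA/2}y$ is subthreshold, and its potential has a unique, nondegenerate maximum on $[0,h]$, at $t=h/2$. Near this state the function
$$M(s)=\max_{0\le t\le h}k^\top e^{tA}s$$
is analytic. Its differential is $k^\top e^{t(s)A}\ne0$, where $t(s)$ is the peak time. Locally, the hypersurface $E=\{M=\theta\}$ is a piece of the real envelope. It has spiking states on one side and non-spiking states on the other.

Consider a program of width at most $N-3$ that halts on all subthreshold states. It has countably many finite computation paths. Along a fixed path, each register value is an analytic function of $s$ on the open set where the operations so far are defined. This set has countably many components.

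The complexified germs of these functions belong to towers. Division and polynomial roots are covered by step (a), and calls of kind (c) by step (c). A call of kind (b) with argument $u$ is covered by step (a) followed by step (b), with $Z$ a fundamental matrix of the differential equation evaluated at $u$.

By Theorem 5, on each component each register value either vanishes identically or has a nowhere dense set of zeros in $E$. By Baire's theorem, some $s_1\in E$ avoids all these nowhere dense sets.

The program halts at $s_1$. Every value it tests there is either nonzero at $s_1$ or identically zero nearby. It therefore follows the same path, and gives the same answer, on a whole neighbourhood of $s_1$. That answer is wrong on one side of $E$. This proves the lower bound and the last assertion of Theorem 1.

### 2.4 Tests of least width

#### 2.4.1 Rank at most two

The construction follows the Rolle-type reasoning of Khovanskii (1991): on a surface, a trajectory is a level curve of a function with an algebraic differential. We use that semialgebraic functions are computed by loop-free programs of width $0$, by cylindrical decomposition and square-free reduction.

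Let $Q$ be a small compact semialgebraic neighbourhood of the identity in the group of real points of $G$. Choose a linear form $\ell$ on its Lie algebra with kernel $\mathbb RA$. This is possible because $r\le2$; for $r=1$ take $\ell=0$. Put
$$J(g)=\ell(\log g),\qquad \eta(g)=\operatorname{tr}\bigl(A^\top(g-1)\bigr).$$
In a Jordan basis of $A$, the function $J$ is computed by arithmetic, log and arctan. Its differential $\ell(g^{-1}dg)$ is rational.

If $Q$ is small enough, the zeros of $J$ in $Q$ lie on a short arc of propagators $e^{tA}$, along which $\eta$ increases strictly. So for small $h$, a spike occurs exactly when $J$ has a zero in
$$K=\{g\in Q:\ 0\le\eta(g)\le\eta(e^{hA}),\ k^\top gs\ge\theta\}.$$
These compact sets form a semialgebraic family, with parameters $s$ and $\eta(e^{hA})$.

Decompose the family into smooth cylindrical cells. Let $K_0\subset K$ be the union of the critical sets of $J$ on the cells of $K$. This family is semialgebraic too, because $dJ$ is rational. The function $J$ is constant on each component of $K_0$. Its extrema on each component of $K$ are attained in $K_0$.

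By Hardt's theorem, the parameter space splits into finitely many semialgebraic pieces over which the pair $(K,K_0)$ is semialgebraically a product (Bochnak et al., 1998, Theorem 9.3.2). On each piece we obtain finitely many semialgebraic functions $g_{ab}$ of the parameters, one for each component $b$ of $K_0$ inside each component $a$ of $K$. By the intermediate value theorem,
$$\text{a spike occurs}\iff \min_bJ(g_{ab})\le0\le\max_bJ(g_{ab})\ \text{ for some } a .$$

This is a loop-free test of width $0$ for small steps. Any step $h\le h_0$ is handled by dividing it into a fixed number of equal small steps.

#### 2.4.2 Rank at least three

It suffices to compare $V$ with $\theta$ at $0$, at $h$, and at the zeros in between of
$$\dot V(t)=\sum_\lambda P_\lambda(t)e^{\lambda t}.$$
The polynomials $P_\lambda$ are described by $N$ real coefficients, linear in $s$. The program first branches on their degrees.

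If $\dot V$ is a constant multiple of one real exponential, then $V$ is monotone and the endpoints suffice. Otherwise we replace $\dot V(t)$ by $\gamma\dot V(t+t_0)$, with elementary functions $\gamma\ne0$ and $t_0$ of $s$, so as to fix two real coefficients:

- If a nonreal $\lambda$ occurs, make $P_\lambda$ monic, with $0\le t_0\le2\pi/|\mathrm{Im}\,\lambda|$.
- Otherwise, if some $P_\lambda$ is not constant, make it monic with vanishing second coefficient.
- Otherwise, make two of the nonzero coefficients equal to $\pm1$.

The shifted zeros now depend on at most $N-2$ real numbers. In the first case only those in a fixed bounded interval are needed. In the other cases there are at most $N-1$ real zeros.

In every case the zeros needed form a family of finite sets definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with exp and all restricted analytic functions. Every set definable there has a finite cylindrical decomposition into analytic cells (van den Dries and Miller, 1994). A loop-free program can thus list the zeros using sign tests and analytic functions of at most $N-2$ variables. This completes the proof of Theorem 1. ∎

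### 2.5 Elimination of quantifiers

**Corollary 6.** The real exponential field does not eliminate quantifiers in any language of bounded arity. The same holds for every reduct of $\mathbb R_{\mathrm{an},\exp}$ that defines the field operations and $\exp|_{[0,1]}$. It remains true if symbols for all semialgebraic functions are added.

*Proof.* Suppose that the symbols, other than the semialgebraic ones, have arity at most $w$. Put $N=w+3$ and let $p_j$ be the $j$-th prime. For small rational $h>0$ consider the definable set
$$\Bigl\{s\in\mathbb R^N:\ \exists t\in[0,h]\ \ \sum_{j=1}^Ns_je^{-\sqrt{p_j}\,t}\ge1\Bigr\}.$$
It is the spike region of a neuron that satisfies assumptions 1–3 and has $r=N$. By analytic cell decomposition, any quantifier-free formula is evaluated by a loop-free program of width $w=N-3$. By Theorem 1, no such formula defines this set. ∎

## 3 Examples: integrate-and-fire neurons beyond two dimensions

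In all examples the equilibrium is assumed not to lie on the threshold.

### 3.1 Alpha-shaped currents

With membrane time constant $\tau$ and synaptic time constant $\tau_s\ne\tau$, the potential is
$$V(t)=(a+bt)e^{-t/\tau_s}+d\,e^{-t/\tau},$$
where $a,b,d$ are linear coordinates of the state. Here $N=3$ and $\epsilon=1$. The least width is $0$ if $\tau/\tau_s$ is rational, and $1$ otherwise.

For $\tau=m\tau_s$, with an integer $m\ge2$, the test is short. The function $e^{t/\tau_s}(V(t)-\theta)$ has the same sign as $V(t)-\theta$. Its critical points are $t=\tau\log z$, where
$$m\theta z^m-(m-1)d\,z^{m-1}-b\tau=0.\tag{7}$$
A spike therefore occurs exactly when $V\ge\theta$ at $t=0$, at $t=h$, or at $t=\tau\log z$ for a root of (7) with $1<z<e^{h/\tau}$.

Finding the peak time of $V$ itself amounts to evaluating the Lambert $W$ function, which is not elementary (Bronstein et al., 2008). For this neuron, detecting a spike is strictly easier than locating the peak.

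### 3.2 Several exponential currents

Consider a leaky neuron with $n$ exponential currents, with all of $\tau,\tau_1,\dots,\tau_n$ distinct. It is observable, $N=n+1$, and $r$ is the dimension of the $\mathbb Q$-span of $1/\tau,1/\tau_1,\dots,1/\tau_n$.

The least width is $0$ if $r\le2$ and $n-1$ otherwise. The model of Krishnan et al. (2017) has $n=1$, the only case in which width $0$ suffices for all time constants. For $n\ge2$, a lossless test that accepts arbitrary real time constants as inputs has width at least $n-1$, because these inputs can be frozen at values with $r\ge3$.

### 3.3 A compartmental neuron with integer parameters

The obstruction does not require irrational parameters. Consider three passive compartments and one exponential current, with the threshold applied to $V_1$:
$$\dot V_1=-2V_1+V_2,\quad \dot V_2=V_1-3V_2+V_3,\quad \dot V_3=V_2-3V_3+I,\quad \dot I=-I .$$
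The chain structure makes this system observable. Its decay rates are $1$ and the roots of the irreducible cubic $z^3-8z^2+19z-13$.

The rational linear relations among the three roots form a subspace of $\mathbb Q^3$ that is invariant under cyclic permutation. It does not contain $(1,1,1)$, because the roots sum to $8$. It does not contain the plane of vectors with sum zero, because the roots are distinct. Hence it is zero.

The roots are thus independent over $\mathbb Q$, and their span contains $1$. So $N=4$ and $r=3$, and the least width is $2$. No choice of analytic functions of one variable gives a lossless test for this neuron.

## 4 Summary and discussion

We have determined which functions a lossless test must contain, for every affine neuron that satisfies assumptions 1–3:

- If trajectories lie on algebraic surfaces, there is a test made of elementary functions and polynomial roots, in any dimension.
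- Otherwise the symmetries of time shift and scaling remove two variables, and no further reduction is possible.
- In the second case, for small time steps, a program of smaller width either fails to halt on some state or errs on an open set of states.

The results concern exact real arithmetic. They do not limit approximate tests, which can be made as accurate as desired. They also do not decide whether a Turing machine can detect threshold crossings for algebraic inputs. That is the bounded continuous Skolem problem, which Chonev et al. (2016) solve assuming Schanuel's conjecture.

Width is not a measure of running time. For $r\le2$, the degrees of the polynomials in the test depend on the rational relations among the eigenvalues and can be large.

Finally, some regularity of the allowed functions is essential. The maximum $M(s)$ is continuous, so on any box it is a superposition of addition and continuous functions of one variable (Kolmogorov, 1957). Theorem 1 shows that, for $r\ge3$, $N\ge4$ and small steps, no such representation near the piece of envelope in Section 2.3.4 can use analytic functions.

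## Appendix A: Proof of Lemma 2

For $x=(s,x_0)\in\mathbb C^{N+1}$ put
$$f_x(g)=k^\top gs-\theta x_0,\qquad\text{so that}\qquad Df_x=f_{(As,0)} .$$
The map $x\mapsto f_x$ is injective by assumptions 1–3.

The map $g\mapsto[k^\top g:1]\in\mathbb P^N$ is also injective, because $k^\top g$ determines every $k^\top A^jg$. Choose a smooth projective compactification $\tilde G$ of $G$ on which it extends to a morphism $\nu$. The $f_x$ extend to sections of $\nu^*\mathcal O(1)$. Let
$$\tilde X=\{f_x=0\},\qquad \tilde Y=\{f_x=Df_x=0\}$$
be their zero sets in $\tilde G$.

At a point $[z:z_0]\in\mathbb P^N$, with $z$ a row vector, the two conditions read $zs-\theta z_0x_0=0$ and $zAs=0$. The first is never trivial as a condition on $x$. The two are independent unless $z=0$, or $z_0=0$ and $z$ is a left eigenvector of $A$. Observability makes each eigenspace one-dimensional. So there are finitely many exceptional points, and a general $f_x$ vanishes at none of them.

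Over the rest of $\tilde G$, the pairs consisting of a point and an $x$ satisfying the first condition, or both conditions, form vector bundles. By generic smoothness of their projections to $x$, the sets $\tilde X$ and $\tilde Y$ are cut out transversally for general $x$. By a dimension count, none of their components lies in $\tilde G\setminus G$.

We now use the connectedness theorem (Lazarsfeld, 2004, Theorem 3.3.3). For a morphism from a complete irreducible variety to projective space, the preimage of any linear subspace whose codimension is less than the dimension of the image is connected. Since $\dim\nu(\tilde G)=r\ge3$, both $\tilde X$ and $\tilde Y$ are nonempty and connected. Being smooth, they are irreducible. This proves (i).

If $f_{x'}$ vanishes on $\tilde X$, then $f_{x'}/f_x$ is regular on $\tilde G$, hence constant. This proves (ii).

If $f_{(v,0)}$ vanishes on $\tilde Y$, then $f_{(v,0)}/Df_x$ is regular on $\tilde X$, hence equal to a constant $\alpha$. The argument for (ii) then gives $(v,0)=\alpha(As,0)+\beta x$ for a constant $\beta$. With $x_0=1$ we get $\beta=0$. This proves (iii).

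These properties are unchanged by scaling $x$, so they hold for $x=(s,1)$ with $s$ in a nonempty Zariski open set. They are also unchanged by $s\mapsto\gamma s$ for $\gamma\in G$, which translates $X_s$ and $Y_s$ by $\gamma^{-1}$. We take $\Omega$ to be the union of the translates of that open set. ∎

## Appendix B: Proof of Lemma 3

Passing to a subvariety, we may assume that $\bar S$ is a surface. Let $\Pi$ be the normalization of its closure in the projective space of the vectors $x$. Let $H$ be the normalization of the closure in $\Pi\times G$ of
$$\{(s,g):\ s\text{ a smooth point of }\bar S,\ g\in X_s\}.$$
By Lemma 2(i), $H$ is irreducible of dimension $r+1$. The map $H\to G$ is proper, and it is dominant by Lemma 2(ii). Its general fibres are complete curves.

Let $\xi_1=D,\xi_2,\dots,\xi_r$ be a basis of the invariant vector fields on $G$, with dual forms $\omega_i$. The ratios $\xi_if_x/Df_x$ are rational functions on $H$. They describe the tangent hyperplane of $X_s$ at $g$.

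These ratios are not all locally constant on the general fibres of $H\to G$. Otherwise the $X_s$ would locally be integral hypersurfaces of a single hyperplane field. Those through one point would then coincide, contrary to Lemma 2(ii).

Since $H$ is normal and the fibres are complete, one of the ratios has a pole along a prime divisor $\Gamma\subset H$ that dominates $G$. In particular $Df_x(g)=0$ on $\Gamma$. If $\Gamma$ also dominates $\Pi$, its general point lies over $\mathcal Y_{\bar S}$, and the lemma follows.

The image of $\Gamma$ in $\Pi$ is not a point, because no $f_x$ with $x\ne0$ vanishes on all of $G$. It remains to exclude that the image is a curve. The argument is an instance of the specialization of conormal varieties (Sabbah, 1985); we give it directly.

Choose $j$ such that $\xi_jf_x$ has the least order of vanishing along $\Gamma$, and put
$$\omega=\sum_i\frac{\xi_if_x}{\xi_jf_x}\,\omega_i .$$
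At a general point of $\Gamma$, the coefficients are regular, the $j$-th equals $1$, and the first equals $0$.

Near a general point of the image curve, take coordinates $(\sigma_1,\sigma_2)$ on $\Pi$ in which the curve is $\sigma_1=0$. Near a general point of $\Gamma$ we can write $\sigma_1=\pi^m$, where $\pi$ is a local equation of $\Gamma$ and $d\pi\wedge d\sigma_2\ne0$.

The form $\omega$ vanishes on the general fibres $X_s$ of $H\to\Pi$, so $\omega\wedge d\sigma_1\wedge d\sigma_2=0$. Dividing by $m\pi^{m-1}$ gives
$$\omega\wedge d\pi\wedge d\sigma_2=0,$$
which holds on $\Gamma$ by continuity. Thus $\omega$ also vanishes on the fibres of $\Gamma\to\Pi$.

At a general point, $\Gamma\to G$ is a local isomorphism. It maps such a fibre onto an open piece of an algebraic hypersurface $\{f_x=0\}$, whose conormal is therefore $\omega$. Since the first coefficient of $\omega$ vanishes, $D$ is tangent to this piece.

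A component of the hypersurface is then invariant under $g\mapsto e^{tA}g$. This is impossible, because every orbit of this flow is Zariski dense in $G$. ∎
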